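# The sharp signal threshold for directional false discovery rate control via private distributed procedures in Gaussian graphical models with many edges

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strong the edges of a Gaussian graphical model must be for their signs to be discovered when the data are spread over machines that enforce differential privacy. Machine $k$ has $n_k$ records and privacy level $\epsilon_k$. We consider graphs with at least $\max_k n_k\epsilon_k^2$ edges, all above a minimum strength, under sparsity, bounded-norm and polynomial growth conditions. An explicit capacity, which is a sum over the machines, decides the problem. If it exceeds the number of edges by a small power of the dimension, a polynomial-time procedure controls the directional false discovery rate with power tending to one. If it falls short by such a factor, no private protocol, however interactive, has power asymptotically above its false discovery rate uniformly over these graphs. For equal machines this gives the signal threshold with its exact constant, on both sides of a critical total privacy budget. In this regime, the threshold for $K$ machines exceeds that of the pooled non-private analysis by a factor of order at least $\sqrt K$.

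**Keywords:** Directional false discovery rate, Gaussian graphical models, differential privacy, distributed inference, phase transition.

## 1. Introduction

In a Gaussian graphical model (GGM), the non-zero entries of the precision matrix show which variables are conditionally dependent, and their signs give the direction of the dependence. Liu (2013) controlled the false discovery rate (FDR) of the selected edges. Javanmard and Javadi (2019) used debiased regression estimators to control the directional FDR, which also counts a wrong sign as an error.

Nezakati and Pircalabelu (2023) studied the directional FDR in GGMs when privacy prevents institutions such as hospitals from pooling their records. They average debiased estimators from unbalanced machines and show that, if the machines are not too numerous, the guarantees of the pooled analysis are retained. Their messages carry no formal privacy guarantee. We ask what can be discovered once such a guarantee is imposed.

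Graphs pose a particular difficulty, because they can have many more edges than there are patients. With $n$ records and privacy level $\epsilon$, the guarantees of the private Benjamini–Hochberg procedure of Dwork et al. (2018) cover about $n\epsilon^2$ discoveries. Steinke and Ullman (2017) proved that selecting $s$ items requires a sample size of order at least $\sqrt s$, using a prior with no gap between weak and strong signals. When there is a gap, stability allows exact recovery. See Zhang et al. (2020) for discrete Markov random fields and Gu and Cai (2026) for rates in sparse regression, both with a trusted curator. For machines that do not trust each other, Cai et al. (2024) and Auddy et al. (2026) obtained estimation rates. None of these results locates the threshold for signed edge discovery.

We locate it for unequal sample sizes, unequal privacy levels and arbitrary interaction. To illustrate, take $p$ variables and $s$ edges, each with absolute partial correlation at least $\theta$. Suppose that $K$ machines hold $m$ records each, and put $B=m\epsilon^2$. The conditions of Appendix A include $B\le s$, degree $o(\sqrt{m/\log p})$, and $K$ and $KB$ polynomially smaller than $p$ and $p^2$, respectively. Under them, the threshold $\theta_*$ satisfies

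$$
\sqrt m\,\theta_*=\begin{cases}\sqrt{2\log\{p^2/(KB)\}}+\sqrt{2\log\{s/(KB)\}},& KB\le sp^{-c},\\[3pt] \sqrt{2\log(p^2/B)}-\sqrt{2\log K},& KB\ge sp^{c},\end{cases}\tag{1}
$$

for any fixed $c>0$. Thus polynomially more signs than there are records can be released at signal level $\sqrt{\log p/m}$. However, additional machines improve only the constant.

The procedure uses propose-test-release (Dwork and Lei, 2009) and the principle that only borderline answers need consume privacy (Cohen and Lyu, 2023). It also votes on rare exceedances, as Amiraz et al. (2022) do under communication constraints, and the second line of (1) has the form of their sufficient condition. The lower bound builds on fingerprinting and score attacks (Steinke and Ullman, 2017; Cai et al., 2023) and on the product structure of transcripts (Braverman et al., 2016). Its main new step is an importance-weighted score attack, which crosses the signal gap without placing prior mass inside it.

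Section 2 fixes the setting, and Section 3 constructs a debiased statistic of small sensitivity. Section 4 presents the procedure and the lower bound. Section 5 concludes. Assumptions and proofs are in the appendices.

## 2. Preliminaries and notation

Machine $k$ holds a dataset $\mathbf X_k$ of $n_k$ records. All records are independent $\mathcal N_p(0,\Sigma)$ vectors, and $\Theta=\Sigma^{-1}$. We order the machines so that $n_1\ge\dots\ge n_K=n_\dagger$, and write $n=\sum_kn_k$. For a pair $e=(a,b)$ with $a<b$, let $\Theta^0_e=\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}$. The edge set is $S=\{e:\Theta_e\ne0\}$.

Fix $M\ge2$. The class $\mathcal U(d)$ consists of the precision matrices with maximal degree at most $d$ such that

$$\Lambda_{\min}(\Theta)\ge1/M,\qquad \max_a\sum_b|\Theta_{ab}|\le M.$$

Its subclass $\mathcal U(d,s,\theta)$ is defined by $\#S=s$ and $\min_{e\in S}|\Theta_e^0|\ge\theta$.

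A procedure returns a set $\hat S$ of pairs, each with a sign in $\{-1,1\}$. Let $V$ be the number of these signs that differ from $\mathrm{sign}(\Theta_e)$, where $\mathrm{sign}(0)=0$. Then

$$\mathrm{FDR}_{\rm dir}=\mathbb E\frac{V}{\#\hat S\vee1},\qquad \mathrm{Power}_{\rm dir}=\mathbb E\frac{\#\hat S-V}{\#S\vee1}.$$

A *protocol* has an arbitrary fixed number of steps. At each step one machine, chosen as a function of the earlier messages, broadcasts a message from a countable alphabet. The message may depend on the earlier messages and on that machine's data and random seed. The output is a function of the transcript $Y$. The protocol is *private* if

$$\mathbb E[\psi(Y)\mid x]\le\exp(\epsilon_k)\,\mathbb E[\psi(Y)\mid x']+\delta\tag{2}$$

for every $[0,1]$-valued $\psi$ and all data $x,x'$ that differ in one record of machine $k$. This is $(\epsilon_k,\delta)$-differential privacy for each machine. We call $B_k=n_k\epsilon_k^2$ its *budget*, and set $N_k=B_1+\dots+B_k$ and $N_0=0$.

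Limits are taken as $p\to\infty$ and are uniform over machines, pairs and the stated classes. Constants $C$ may depend on $M$ and on the constant $r$ of Appendix A. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(p^{-A})$ for every fixed $A$. We write $\|\cdot\|_\infty$ for the largest absolute entry and put

$$G(x)=\exp(-x_+^2/2),\qquad J=\lceil\log^2p\rceil,\qquad \gamma=\big(d\sqrt{\log p/n_\dagger}\big)^{1/3}+(\log p)^{-1/4}.$$

Under (A1), $\gamma\to0$, while $p^\gamma$ exceeds every power of $\log p$.

## 3. Debiased estimator with bounded sensitivity

The estimator of Jankova and van de Geer (2015) is built from the solution of a penalized problem. Privacy requires stability on every dataset, which is much easier to obtain for the optimal *value*. We therefore debias values.

Machine $k$ clips every entry of its data to $[-\log p,\log p]$ and forms the second-moment matrix $\hat\Sigma$. With $\lambda_k=\sqrt{\log p/(\gamma n_k)}$, it computes

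$$\mathcal V_\lambda(v)=\max_{\|\beta\|_1\le2M}\big\{2v^\top\beta-\beta^\top\hat\Sigma\beta-\lambda\|\beta\|_1\big\},\qquad Q(v)=2\mathcal V_{\lambda_k}(v)-\mathcal V_{2\lambda_k}(v).$$

The objective is that of Liu and Luo (2015). The combination $Q$ is a Richardson extrapolation, which cancels the first-order effect of the penalty.

Let $\mathbf e_a$ be the $a$-th unit vector. Define $\hat\Theta_{aa}$ as $Q(\mathbf e_a)$ clipped to $[1/M,M]$, and $\hat\Theta_{ab}$ as $\{Q(\mathbf e_a+\mathbf e_b)-Q(\mathbf e_a-\mathbf e_b)\}/4$ clipped to $[-M,M]$. The test statistic for $e=(a,b)$ is

$$T_e=\sqrt{n_k}\,\hat\Theta_{ab}\big/\sqrt{\hat\Theta_{aa}\hat\Theta_{bb}}.$$

Its dependence on $k$ is suppressed, as is that of $\nu_e=\sqrt{n_k}\,\Theta_e^0$.

**Lemma 1** *(i) On any dataset, replacing one record changes $T_e$ by at most $\Delta_k=36M^5J/\sqrt{n_k}$.*

*Under (A1)–(A2), the following also hold for $\Theta\in\mathcal U(d)$ and large $p$.*

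*(ii) For $|x|\le J$ and $\varsigma=\pm1$,*
$$p^{-\gamma}G(x-\varsigma\nu_e)-\mathrm{neg}\le\mathbb P(\varsigma T_e\ge x+3)\le\mathbb P(\varsigma T_e\ge x-3)\le p^\gamma G(x-\varsigma\nu_e)+\mathrm{neg}.$$

*(iii) For each $e$, all but at most $M^4J$ pairs $e'\neq e$ satisfy, for $0\le x\le J$,*
$$\mathbb P(|T_e|\ge x-3,\ |T_{e'}|\ge x-3)\le p^\gamma G(x-|\nu_e|)\,G(x-|\nu_{e'}|)+\mathrm{neg}.$$

See Appendix B.1 for the proof.

## 4. Controlling the directional false discovery rate under privacy

### 4.1 Directional FDR control via a private distributed procedure

Put $\epsilon_k'=\epsilon_k/(2J^2)$, $\delta'=\delta/J^2$, $\sigma_k=\Delta_k/\epsilon_k'$ and $b_k=\lceil B_kp^{-\gamma}\rceil$. Given a set $\mathcal A$ of pairs and a threshold $t\ge1$, a *release* by machine $k$ has two parts.

(a) Let $\Gamma$ be the $(b_k+1)$-th smallest of the numbers $\min\{3,||T_e|-t|\}$, $e\in\mathcal A$, with $\Gamma=3$ if $\#\mathcal A\le b_k$. Add Laplace noise of scale $\sigma_k$ to $\Gamma$. If the result is below $1+\Delta_k+\sigma_k\log(1/\delta')$, send an empty list.

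(b) Otherwise, for each $e\in\mathcal A$, add independent $\mathcal N(0,4\sigma_k^2b_k\log(2/\delta'))$ noise to $\mathrm{sign}(T_e)\min\{1,(|T_e|-t+1)_+\}$. List the pairs whose noisy value exceeds $1/2$ in absolute value, with the sign of that value.

A list can be much longer than $B_k$, provided that few statistics lie near $t$. For a level $q\in(0,1)$, the procedure is as follows.

1. For all $j,t\in\{1,\dots,J\}$, machine $k$ draws a set $\mathcal A_{k,j,t}$ that contains each pair independently with probability $2^{j-J}\pi_{k,t}$, where
$$\pi_{k,t}=\min\{1,\ B_kp^{-2-4\gamma}\exp(t^2/2)\}.$$
2. In round $j=1,\dots,J$, each machine makes one release for each $t$, on the pairs of $\mathcal A_{k,j,t}$ not yet accepted. After the round, a pair is *accepted* with sign $\varsigma$ if at least $h=\lceil3r\rceil$ different machines have listed it with that sign. Ties are broken arbitrarily.
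3. Let $\hat S_k$ contain the accepted pairs and all pairs listed by machines $1,\dots,k$. Return $\hat S_{\hat k}$, where $\hat k$ is the largest $k\ge0$ with $N_kp^{-\gamma}\le q\,\#\hat S_k$. An accepted pair keeps its sign. Any other pair receives a sign with which one of the first $\hat k$ machines listed it.

The procedure solves polynomially many convex quadratic programs and uses neither $s$ nor $\theta$. Its validity needs no condition on signal strength.

**Theorem 2** *Under (A1)–(A2), the procedure is private. For fixed $q$ and all large $p$, it satisfies $\sup_{\Theta\in\mathcal U(d)}\mathrm{FDR}_{\rm dir}\le q$.*

See Appendix B.2 for the proof.

To describe the power, define

$$\ell=\log(p^2/s),\qquad\mu_k=\theta\sqrt{n_k},\qquad t_k=\sqrt{2\log(p^2/B_k)},\qquad\Omega_k=\exp\Big\{\frac12\Big(\frac{\mu_k}2-\frac\ell{\mu_k}\Big)_+^2\Big\}.$$

The *capacity* is

$$\mathcal C(\theta)=\sum_{k=1}^K\mathcal C_k,\qquad \mathcal C_k=\Omega_k\min\{B_k,\ sG(t_k-\mu_k)\}.\tag{3}$$

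The term $\mathcal C_k$ can be read as the number of edges that machine $k$ can report. With a weak signal, it reports the edges that happen to be among its $B_k$ largest statistics. With a moderate signal, it reports one edge per unit of budget. Once $\mu_k^2>2\ell$, the statistics of edges and non-edges separate, and each unit of budget yields $\Omega_k$ edges.

**Theorem 3** *Assume (A1)–(A3). If $\mathcal C(\theta)\ge sp^\eta$ for a fixed $\eta>0$, then the procedure satisfies $\mathrm{Power}_{\rm dir}\to1$ uniformly over $\mathcal U(d,s,\theta)$.*

See Appendix B.3 for the proof.

### 4.2 Optimality among all private protocols

**Theorem 4** *Assume (A1)–(A3). If $\mathcal C(\theta)\le sp^{-\eta}$ for a fixed $\eta>0$, then, uniformly over all private protocols,*
$$\inf_{\Theta\in\mathcal U(d,s,\theta)}\big(\mathrm{Power}_{\rm dir}-\mathrm{FDR}_{\rm dir}\big)\le o(1).$$

See Appendix B.4 for the proof. The protocol may know $s$ and $\theta$, reuse its data, and use any amount of communication and computation.

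**Corollary 5** *Assume (A1)–(A3), with $n_k=m$ and $B_k=B$ for all $k$. Suppose that $KB\le sp^{-c}$ or $KB\ge sp^c$ for a fixed $c>0$, and define $\theta_*$ by (1). For every fixed $\eta\in(0,1)$, the conclusion of Theorem 3 holds at $\theta=(1+\eta)\theta_*$, and that of Theorem 4 holds at $\theta=(1-\eta)\theta_*$.*

See Appendix B.5 for the proof.

**Remark 6** The corollary has three consequences.

(i) Without privacy, one can threshold the pooled statistic at $(1+\eta/2)\sqrt{2\ell}$. By Lemma 1(ii), applied to the pooled sample, this makes $o(s)$ errors in expectation when $\theta\ge(1+\eta)\sqrt{2\ell/n}$. In both cases of (1), $\theta_*$ is larger than $\sqrt{2\ell/n}$ by a factor of order $\sqrt K$.

(ii) For $K=1$, as the budget decreases from $s$ to a small power of $p$, $\sqrt n\,\theta_*$ moves from $\sqrt{2\log(p^2/s)}$ towards $\sqrt{2\log p^2}+\sqrt{2\log s}$. These are the non-private thresholds for almost full and for exact recovery in a Gaussian sequence model with $p^2$ coordinates (Butucea et al., 2018). Privacy thus gradually removes the benefit of tolerating false discoveries.

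(iii) The threshold can jump at $KB=s$. Take $d=4$, $s=p$, $\epsilon_k=1$, $m=\sqrt p$ and $K=p^\alpha$. Then $\theta_*\sqrt{m/\log p}$ equals $\sqrt{3-2\alpha}+\sqrt{1-2\alpha}$ for $\alpha<1/2$, and $\sqrt3-\sqrt{2\alpha}$ for $1/2<\alpha<1$. It drops from $\sqrt2$ to $\sqrt3-1$ as the number of records passes the number of edges.

## 5. Conclusion

Under (A1)–(A3), the capacity (3) determines, up to a factor $p^{o(1)}$ in its value, whether the signed edges of a GGM can be discovered privately with directional FDR control. For equal machines, the $\sqrt K$ gain that averaging provides without privacy is lost in this regime, and interaction cannot restore it.

The results are asymptotic, and the procedure is conservative and not tuned for small samples. The power statements require a minimum edge strength. They do not cover a machine whose budget exceeds $s$, a total budget of order $p^2$ or more, or a number of machines of order $p$ or more. Trusted or cryptographic aggregation lies outside the protocol model.

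## Appendix A. Preliminary assumptions

Let $r\ge2$ be fixed.

(A1) $1\le d=o(\sqrt{n_\dagger/\log p})$.

(A2) For all $k$, $\epsilon_k\le1$ and $B_k\ge p^{1/r}$. Moreover, $n\le p^r$, $K\le p^{1-1/r}$, $N_K\le p^{2-1/r}$ and $p^{-r}\le\delta\le1/n$.

(A3) $\max_kB_k\le s\le\min\{pd/4,\ p^{2-1/r}\}$.

We use the following standard results.

*Cramér's theorem* (Petrov, 1975, Chapter VIII). Let $\xi_1,\dots,\xi_m$ be i.i.d. with mean zero, variance one and $\mathbb E\exp(|\xi_1|/C)\le C$. For $0\le y\le m^{1/6}$, the ratio of $\mathbb P(m^{-1/2}\sum_i\xi_i\ge y)$ to the standard normal tail is $1+O((1+y^3)/\sqrt m)$. The implied constant depends only on $C$.

*Privacy mechanisms* (Dwork and Roth, 2014, Theorems 3.6, A.1 and B.1). Laplace noise of scale $\Delta/\epsilon$ makes a scalar of sensitivity $\Delta$ $(\epsilon,0)$-private. For $\epsilon<1$, adding Gaussian noise of standard deviation above $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to two vectors at Euclidean distance at most $\Delta$ gives laws that satisfy the $(\epsilon,\delta)$ inequality. Privacy parameters add under adaptive composition.

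## Appendix B. Proofs of the main results

### B.1 Proof of Lemma 1

Write $m=n_k$ and $\lambda=\lambda_k$.

Replacing a record changes each entry of $\hat\Sigma$ by at most $2J/m$. Each optimal value therefore changes by at most $8M^2J/m$, each $\hat\Theta_{aa}$ by at most $24M^2J/m$, and each $\hat\Theta_{ab}$ by at most $12M^2J/m$. On the clipping ranges, the partial derivatives of $x/\sqrt{yz}$ are bounded by $M$, $M^3/2$ and $M^3/2$. This proves (i).

Put $E=\hat\Sigma-\Sigma$. By Gaussian tail bounds and Bernstein's inequality, outside an event of negligible probability no data entry is clipped and $\|E\|_\infty\le\lambda/(4M)$. We work outside that event.

Let $v\in\{\mathbf e_a,\mathbf e_a\pm\mathbf e_b\}$. Then $\beta^*=\Theta v$ is feasible, and its support $I$ has at most $4d$ elements. Take a penalty $\lambda'\in\{\lambda,2\lambda\}$ and a feasible $\beta=\beta^*+x$. The objective at $\beta$ minus the objective at $\beta^*$ equals

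$$-x^\top\Sigma x-x^\top E(\beta+\beta^*)+\lambda'(\|\beta^*\|_1-\|\beta\|_1)\le-\|x\|_2^2/M+2\lambda'\|x_I\|_1\le4Md\lambda'^2.$$

The objective at $\beta^*$ is $v^\top(\Theta-\Theta E\Theta)v-\lambda'\|\beta^*\|_1$. The penalty terms cancel in $Q$, so

$$|Q(v)-v^\top(\Theta-\Theta E\Theta)v|\le16Md\lambda^2.$$

Since $d\lambda\to0$, all entries of $\hat\Theta$ have error $O(\lambda)$. The clipping of $\hat\Theta_{ab}$ is inactive, because $|\Theta_{ab}|\le M-1/M$.

Define $Z_e=-\sqrt m(\Theta E\Theta)_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}$ from the unclipped data. We have $|Z_e|\le C\sqrt m\lambda=o(J)$ and $\sqrt m\,d\lambda^2\le\gamma^2\sqrt{\log p}$. Hence

$$|T_e-\nu_e-Z_e|\le C\big(\lambda|\nu_e|+\gamma^2\sqrt{\log p}\big).\tag{4}$$

Each $Z_e$ is a normalized sum of centered i.i.d. variables with uniformly bounded exponential moments, and

$$\mathrm{Cov}(Z_{ab},Z_{a'b'})=\Theta^0_{aa'}\Theta^0_{bb'}+\Theta^0_{ab'}\Theta^0_{ba'}.\tag{5}$$

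In particular, $\mathrm{Var}(Z_e)=1+\nu_e^2/m$.

If $|\nu_e|>3J$, then $T_e$ has the sign of $\nu_e$ and $|T_e|>2J$, so (ii) holds. Otherwise, the error in (4) plus 3 is at most $c_p=C\gamma^2\sqrt{\log p}$. Let $y=x-\varsigma\nu_e$. If $y\le\sqrt{\log p/\gamma}$, Cramér's theorem gives

$$\log\mathbb P(\varsigma Z_e\ge y\pm c_p)=\log G(y)+O(\gamma^{3/2}\log p).$$

For larger $y$, both this probability and $G(y)$ are negligible. This proves (ii).

By (5), $\sum_{e'}|\mathrm{Cov}(Z_e,Z_{e'})|\le M^4$. So all but $M^4J$ of these covariances are at most $1/J$ in absolute value. For such a pair $e'$, set $y=(x-|\nu_e|-c_p)_+$ and $y'=(x-|\nu_{e'}|-c_p)_+$. The event in (iii) implies $\pm yZ_e\pm y'Z_{e'}\ge y^2+y'^2$ for one of the four choices of signs. The left side has variance $(y^2+y'^2)(1+O(1/J))$. The same use of Cramér's theorem proves (iii). ∎

### B.2 Proof of Theorem 2

*Privacy.* Consider one release and neighboring datasets $x,x'$. The statistic $\Gamma$ has sensitivity $\Delta_k$, so the test in (a) is $(\epsilon_k',0)$-private.

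If $\Gamma(x)>1+\Delta_k$, at most $b_k$ of the noiseless values in (b) differ between $x$ and $x'$, each by at most $\Delta_k$. The Gaussian mechanism then gives the $(2\epsilon_k',\delta')$ inequality from $x$ to $x'$. If $\Gamma(x)\le1+\Delta_k$, the test is passed under $x$ with probability at most $\delta'$, and the inequality holds again. Composition over the $J^2$ releases of machine $k$ proves (2).

*Accuracy of the releases.* We have $\sigma_k\le CJ^3/\sqrt{B_k}$, and the Gaussian standard deviations are at most $p^{-\gamma/3}$ for large $p$. Outside an event of negligible probability, all noise variables are thus smaller than $1/2$ in absolute value. Call a pair *borderline* if $||T_e|-t|<3$. Every release then has two properties.

(R1) A pair listed with sign $\varsigma$ satisfies $\varsigma T_e>t-1$.

(R2) If at most $b_k$ pairs of the input are borderline, every input pair with $|T_e|\ge t$ is listed with the sign of $T_e$.

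*Errors.* For $\varsigma\ne\mathrm{sign}(\Theta_e)$, let $\mathcal W_{k,e,\varsigma}$ be the event that $e\in\mathcal A_{k,j,t}$ and $\varsigma T_e>t-1$ for some $j,t$. These events are independent across machines. By Lemma 1(ii),

$$\mathbb P(\mathcal W_{k,e,\varsigma})\le J^2B_kp^{-2-3\gamma}+\mathrm{neg}\le B_kp^{-2-2\gamma},\qquad\sum_k\mathbb P(\mathcal W_{k,e,\varsigma})\le p^{-1/r}.\tag{6}$$

By (R1), some pair is accepted with a wrong sign with probability at most $p^{2-h/r}+\mathrm{neg}$.

Let $V_k$ count the events $\mathcal W_{k,e,\varsigma}$ that occur at machine $k$. If no acceptance is wrong, the definition of $\hat k$ gives

$$\frac V{\#\hat S\vee1}\le\frac{\sum_{k\le\hat k}V_k}{\#\hat S\vee 1}\le qp^\gamma\sum_k\frac{V_k}{N_k}.$$

Since $\mathbb EV_k\le B_kp^{-2\gamma}$ and $\sum_kB_k/N_k\le1+\log N_K$, we obtain $\mathrm{FDR}_{\rm dir}\le qp^{-\gamma}(1+\log N_K)+2/p\to0$. ∎

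### B.3 Proof of Theorem 3

We work on the event where (R1) and (R2) hold. Write $\varsigma_e$ for the true sign of an edge $e$. By (6), a given edge is ever listed with the wrong sign with probability $o(1)$. It therefore suffices to show that $\mathbb P(e\in\hat S)\to1$ uniformly in $e\in S$.

*Case 1: the machines with $\Omega_k\ge p^{\eta/2}$ contribute at least half of $\mathcal C(\theta)$.*

These machines form an initial segment of $1,\dots,K$. Let $k_0$ be the first index with $\sum_{k\le k_0}B_k\Omega_k\ge sp^{\eta/2}$. It belongs to that segment, and $N_{k_0}\le s+B_{k_0}\le2s$.

For $k\le k_0$, put

$$\mu=\min\{\mu_k,J\},\qquad t^\circ=\mu/2+\ell/\mu,\qquad t=\lfloor t^\circ\rfloor,\qquad \Omega=1/G(\mu-t^\circ).$$

Then $1\le t\le J$, $\Omega\ge p^{\eta/2}$ and $\exp\{(t^\circ)^2/2\}=\Omega p^2/s$. Hence $\pi_{k,t}\le p^{-4\gamma}B_k\Omega/s$. If $\pi_{k,t}<1$, then $t=O(\sqrt{\log p})$, so $\mu=\mu_k$ and $\pi_{k,t}\ge p^{-o(1)}B_k\Omega_k/s$.

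By Lemma 1(ii), every edge satisfies $\mathbb P(\varsigma_eT_e<t+3)\le p^\gamma/\Omega+\mathrm{neg}=o(1)$. The expected number of borderline pairs in $\mathcal A_{k,J,t}$ is at most

$$\pi_{k,t}\,p^\gamma\{p^2G(t)+s/\Omega\}+\mathrm{neg}\le3B_kp^{-3\gamma}=o(b_k).$$

Fix an edge $e$. Consider the event that $e\in\mathcal A_{k,J,t}$, that $\varsigma_eT_e\ge t+3$, and that at most $b_k$ other pairs of this set are borderline. By Markov's inequality, it has probability $(1-o(1))\pi_{k,t}$.

These events are independent over $k\le k_0$. Either one of the rates $\pi_{k,t}$ equals one, or their sum tends to infinity. So one of the events occurs with probability $1-o(1)$. Then $e$ has been accepted before round $J$ or is listed in that round, and in both cases $e\in\hat S_{k_0}$.

It follows that $\#\hat S_{k_0}\ge s/2$ with probability tending to one. As $N_{k_0}\le2s$, this implies $\hat k\ge k_0$, which settles the case.

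*Case 2: the remaining machines contribute at least half.*

Now $\sum_k\min\{B_k/s,G(t_k-\mu_k)\}\ge p^{\eta/2}/2$. Group the machines by the values of $\lfloor\log B_k\rfloor$ and $\lfloor J\log n_k\rfloor$. There are $p^{o(1)}$ groups, so one of them contributes at least $p^{\eta/2-o(1)}$ to this sum. Let it have $K_0$ members, smallest budget $B$ and smallest sample size $m$. Put

$$t=\lfloor\sqrt{2\log(p^2/B)}\rfloor,\qquad\alpha_e=G(t-\sqrt m|\Theta_e^0|)\ge p^{-2}.$$

Within the group, $t_k=t+O(1)$ and $n_k/m=1+O(1/J)$. Thus $\pi_{k,t}=p^{o(1)}$ and $G(t-|\nu_e|)=p^{o(1)}\alpha_e$, and

$$K_0B/s\ge p^{\eta/2-o(1)},\qquad \min_{e\in S}K_0\alpha_e\ge p^{\eta/2-o(1)}.$$

Define the deterministic sets $S_j=\{e\in S:2^{j-J}K_0\alpha_e<p^{\eta/4}\}$. They decrease from $S_0=S$ to $S_J=\emptyset$.

Take $e\in S_{j-1}\setminus S_j$ and a machine $k$ of the group. Condition on the event that $e\in\mathcal A_{k,j,t}$ and $\varsigma_eT_e\ge t+3$, which has probability at least $p^{-o(1)}2^{j-J}\alpha_e$. By Lemma 1(ii)–(iii), the conditional expected number of borderline pairs in $\mathcal A_{k,j,t}\cap(S^c\cup S_{j-1})$ is at most

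$$M^4J+\pi_{k,t}p^{2+2\gamma}G(t)+p^{o(1)}\sum_{e'\in S_{j-1}}2^{j-J}\alpha_{e'}+\mathrm{neg}.$$

The second term is at most $B_kp^{-2\gamma}$. The third is at most $p^{\eta/4+o(1)}s/K_0\le Bp^{-\eta/4+o(1)}$. The total is $o(b_k)$, so with conditional probability at least $1/2$ there are at most $b_k$ such pairs. Call machine $k$ *successful* for $e$ if this bound and the conditioning event both hold.

Successes are independent across machines, and their expected number is at least $p^{\eta/4-o(1)}$. By Chernoff's inequality and a union bound, every edge has at least $h$ successful machines, except with negligible probability.

We now use induction on $j$. If the pairs not accepted before round $j$ lie in $S^c\cup S_{j-1}$, then (R2) shows that every edge of $S_{j-1}\setminus S_j$ is accepted by the end of that round. Since $S_J=\emptyset$, all edges are accepted. ∎

### B.4 Proof of Theorem 4

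For each $k$, either $\mu_k\le t_k$, or $\mathcal C_k=B_k\Omega_k$ and hence $\Omega_k\le p^2$. In both cases $\mu_k\le6\sqrt{\log p}$. Consequently,

$$d\theta\to0,\qquad n_k\theta^3\to0,\qquad p^{1/(2r)}\theta^2\to0.\tag{7}$$

Let $\mathcal G_s$ be the set of graphs on $p$ nodes with $s$ edges and degree at most $d$. To a graph $F$ with adjacency matrix $A_F$ attach $\Theta_F=I+\theta A_F$, and write $\mathbb P_F$ for the resulting law. For large $p$, $\Theta_F\in\mathcal U(d,s,\theta)$ whenever $F\in\mathcal G_s$.

A *flag* is a pair $\kappa=(H,e)$ with $H\in\mathcal G_{s-1}$ and $H^+=H\cup\{e\}\in\mathcal G_s$. There are $s\,\#\mathcal G_s$ flags. By (A3), a graph with degree at most $d$ and fewer than $s$ edges has at least $p/2$ nodes of degree below $d$. It therefore admits at least $p^2/10$ additional edges. With $\varrho=s/p^2$, this shows that $\mathcal G_s\ne\emptyset$ and

$$\#\mathcal G_{s-1}\le10\varrho\,\#\mathcal G_s.\tag{8}$$

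Let $\tilde S=\hat S$ if $\#\hat S\le s\log p$, and $\tilde S=\emptyset$ otherwise. In the second case the false discovery proportion of $\hat S$ is at least $1-1/\log p$. The average of $\mathrm{Power}_{\rm dir}-\mathrm{FDR}_{\rm dir}$ over $\mathcal G_s$ is thus at most

$$\frac1{\log p}+\frac1{s\,\#\mathcal G_s}\sum_\kappa\mathbb P_{H^+}(e\in\tilde S).$$

Apply Lemma 7 of Appendix C to each flag and use (8). The second term is at most $20\varrho\log p+Cs^{-1}\sum_kg_k$, with $g_k$ as in Lemma 8. That lemma gives

$$\frac1s\sum_kg_k\le p^{o(1)}\Big\{\frac{\mathcal C(\theta)}s+Kp^{-1+1/(2r)}\Big\}+C\delta(K+n\theta).$$

All terms tend to zero by (A2), (A3) and the hypothesis. ∎

### B.5 Proof of Corollary 5

Let $\mu_*=\sqrt m\,\theta_*$ and $x(\mu)=\mu/2-\ell/\mu$.

In the first case, $x(\mu_*)=\sqrt{2\log\{s/(KB)\}}$. For $\mu^2\ge2\ell$ we have $sG(t_k-\mu)\ge B$, and so $\mathcal C=KB\exp\{x(\mu)^2/2\}$. For every $\mu$, $\mathcal C\le KB\exp\{x(\mu)_+^2/2\}$. Moreover, $x((1+\eta)\mu_*)\ge(1+\eta)x(\mu_*)$ and $x((1-\eta)\mu_*)\le(1-\eta)x(\mu_*)$. Therefore $\mathcal C((1+\eta)\theta_*)\ge sp^{c\eta}$ and $\mathcal C((1-\eta)\theta_*)\le sp^{-c\eta}$.

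In the second case, $KG(t_k-\mu_*)=1$ and $\mu_*^2\le2\log\{p^2/(KB)\}<2\ell$. Since $K\ge p^c$ and $KB\le p^{2-1/r}$, both $\mu_*$ and $t_k-\mu_*$ are of order $\sqrt{\log p}$. Multiplying $\mu_*$ by $1\pm\eta$ therefore raises or lowers $KG(t_k-\mu)$ by a fixed power of $p$. Finally, $\mathcal C/s\ge\min\{KB/s,KG(t_k-\mu)\}$, with equality when $\mu^2\le2\ell$. Theorems 3 and 4 now apply. ∎

## Appendix C. Two technical lemmas and their proofs

We keep the setting of Appendix B.4. Given the data, the probability of a partial transcript $y$ factorizes as $\prod_kc_k(y\mid\mathbf X_k)$. Here $c_k$ is the probability, over the seed of machine $k$, that it sends the messages attributed to it in $y$.

For a flag $(H,e)$, define

$$L_k=\frac{\mathbb E_{H^+}c_k(y\mid\mathbf X_k)}{\mathbb E_Hc_k(y\mid\mathbf X_k)},\qquad L=\prod_kL_k,\qquad L_{-k}=L/L_k.$$

Then $L$ is the likelihood ratio of the transcript. Put

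$$w(x)=\frac x{1+x},\qquad D(x)=\frac{(x-1)^2}{x+1}=x+1-4w(x),$$

and note that $x\le D(x)+3$.

**Lemma 7** *For each flag there is a stopping time $\tau$ such that, for every event $A$ determined by the transcript,*
$$\mathbb P_{H^+}(A)\le2\,\mathbb P_H(A)+C\sum_k\mathbb E_H[w(L_{-k})D(L_k)],$$
*where the likelihood ratios are evaluated at time $\tau$.*

**Proof** Let $\Phi=\sum_kw(L_{-k})D(L_k)$ and $\Psi=D(L)+\sum_kD(L_k)$. Both start at zero. Let $\tau$ be the first time that $\Psi>1/1000$, or the last step if this never happens. Before $\tau$, $L$ and all $L_k$ lie in $[1/2,2]$, so all $L_{-k}$ lie in $[1/4,4]$.

A message from machine $k$ multiplies $L_k$, $L$ and every $L_{-l}$ with $l\ne k$ by a common factor $R$. Conditionally on the past, $R$ has mean one under $\mathbb P_H$. With expectations conditional on the past, put $\upsilon=\mathbb ED(R)$. For $x\in[1/4,4]$,

$$w(x)-\mathbb Ew(xR)=\mathbb E\frac{x^2(R-1)^2}{(1+x)^2(1+xR)}\in[\upsilon/100,\ 4\upsilon].$$

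The expected increment of $\Psi$ is therefore at most $32\upsilon$. In $\Phi$, the $k$-th term gains at least $\upsilon/125$, and the other terms together lose at most $4\upsilon/1000$. The expected increment of $\Phi$ is thus at least $\upsilon/250$. Summing over the steps gives $\mathbb E_H\Psi_\tau\le8000\,\mathbb E_H\Phi_\tau$.

On $\{\Psi_\tau>1/1000\}$ we have $L_\tau\le3001\Psi_\tau$, so this event has $\mathbb P_{H^+}$-probability at most $C\,\mathbb E_H\Phi_\tau$. On its complement, the final likelihood ratio is at most 2. ∎

**Lemma 8** *Let $g_k=(\#\mathcal G_s)^{-1}\sum_\kappa\mathbb E_H[w(L_{-k})D(L_k)]$, each term evaluated at the stopping time of its flag. For a private protocol,*
$$g_k\le p^{o(1)}\big\{\mathcal C_k+sp^{-1+1/(2r)}\big\}+C\delta s(1+n_k\theta).$$

**Proof** Write $m=n_k$, $\mu=\mu_k$ and $\epsilon=\epsilon_k$. Let $X_1,\dots,X_m$ be the records of machine $k$.

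*Step 1: a path across the gap.* For a flag with $e=(a,b)$ and $u\in[0,1]$, let $f_u$ be the density of one record when the edge $e$ is added to $H$ with weight $u\theta$. Then

$$f_u(x)=f_0(x)\exp\{-u\theta x_ax_b-\Lambda(u)\}$$

for a normalizing function $\Lambda$. We write $\mathbb E_u$ for expectation over records drawn from $f_u$, and $f_H=f_0$, $f_{H^+}=f_1$.

Suppose that a fixed number of new edges, with weights in $[0,\theta]$, is added to $H$. By (7) and the Neumann series, the covariance matrix then has norm at most 2 and differs from $I$ by at most $2\theta$ in each entry. A product $x_ax_b$ therefore has mean $O(\theta)$ and variance $1+O(\theta)$, and products for distinct pairs have covariance $O(\theta)$. In particular,

$$\Lambda''(u)=\theta^2(1+O(\theta)).\tag{9}$$

Likewise, the joint normalizing function for $j$ distinct added edges has mixed second derivatives $O(\theta^3)$. It differs from the sum of the $j$ separate functions by $O(j^2\theta^3)$. Let $\bar f$ denote the $(m-1)$-fold product of a density $f$. For fixed $j$ and distinct flags $\kappa_1,\dots,\kappa_j$ with the same $H$, (7) gives, for large $p$,

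$$\mathbb E_H\prod_{l\le j}\frac{\bar f_{u,\kappa_l}}{\bar f_H}=\exp\{O(j^2m\theta^3)\}\le2.\tag{10}$$

*Step 2: reduction to a derivative.* At the stopped transcript, let $L_k^u=\mathbb E_uc_k/\mathbb E_0c_k$. Define $g(u)$ as $g_k$ with $L_k^u$ in place of $L_k$, keeping $L_{-k}$ and $\tau$ unchanged. Let $g^*=\sup_ug(u)$, so that $g_k\le g^*\le2s$.

Fix $v\in[0,1]$ and put $\phi=(L_k^v-1)/(L_k^v+1)$. Define two functions of the transcript, both bounded by one:

$$\psi_{H,\kappa}=\phi\,w(L_{-k}),\qquad\psi_{H^+,\kappa}=\phi/(1+L_{-k}).$$

Given $\mathbf X_k$, the likelihood ratio of the stopped transcript is $L_{-k}$. Hence

$$\Pi_\kappa(x)=\mathbb E_F[\psi_{F,\kappa}\mid\mathbf X_k=x]$$

is the same for $F=H$ and $F=H^+$. Define $\Pi'_\kappa$ in the same way with $\phi^2$ in place of $\phi$. Then $\mathbb E_F[\psi_{F,\kappa}^2\mid\mathbf X_k]\le\Pi_\kappa'$. Since $\phi^2L_k^u\le D(L_k^u)+3D(L_k^v)$,

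$$\frac1{\#\mathcal G_s}\sum_\kappa\mathbb E_u\Pi'_\kappa\le4g^*.\tag{11}$$

Put $\zeta_i=-(X_{ia}X_{ib}-\mathbb E_uX_{ia}X_{ib})/\sqrt m$, $Z=\sum_i\zeta_i$ and $Z_{-i}=Z-\zeta_i$. The score of the path is $\mu Z$, and so

$$g(v)=\frac1{\#\mathcal G_s}\sum_\kappa(\mathbb E_v\Pi_\kappa-\mathbb E_0\Pi_\kappa)=\int_0^v\frac\mu{\#\mathcal G_s}\sum_\kappa\sum_i\mathbb E_u[\Pi_\kappa\zeta_i]\,du.\tag{12}$$

From now on $u$ is fixed.

*Step 3: truncation.* If $B_k\le sG(t_k-\mu)$, let $\chi\equiv1$. Otherwise $z=t_k-\mu$ is positive by (A3), and we let $\chi(x)=\min\{1,(z+1-x)_+\}$. We insert the factor $\chi(Z_{-i})$ in the $i$-th term of (12).

In the second case the discarded score is

$$\sum_i\zeta_i\{1-\chi(Z_{-i})\}=Z\{1-\chi(Z)\}+\sum_i\zeta_i\{\chi(Z)-\chi(Z_{-i})\}.$$

Except with negligible probability, $|Z|\le J$ and $\max_i|\zeta_i|\le J/\sqrt m\le1$. The expression is then at most $2J^2$ in absolute value and vanishes unless $Z>z-1$. Use Cramér's theorem, and Cauchy–Schwarz on the exceptional event. The insertion changes (12) by at most $p^{o(1)}sG(z)\le p^{o(1)}\mathcal C_k$.

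*Step 4: importance weights.* Fix $i$, and define a function of the other $m-1$ records $X_{-i}$ by

$$W_\kappa=\frac{\chi(Z_{-i})\,\bar f_u}{\bar f_1+\bar f_0/\varrho}.$$

By (7) and (9), $\bar f_u\le C\exp\{u(1-u)\mu^2/2\}\,\bar f_0^{1-u}\bar f_1^u$. The weighted arithmetic–geometric mean inequality gives

$$W_\kappa\le C\exp\{u(1-u)\mu^2/2-(1-u)\ell\}\le C\Omega_k.$$

By (9) again, $\log(\bar f_u/\bar f_0)\le u\mu Z_{-i}+\mu^2/2+C$. In the truncated case we therefore also have

$$W_\kappa\le C\varrho\exp\{\mu^2/2+\mu(z+1)\}=C\exp(\mu)\,sG(z)/B_k.$$

In either case, $W_\kappa\le\bar W$ for a number $\bar W$ with $B_k\bar W\le p^{o(1)}\mathcal C_k$.

Give weight $\omega(F)=1/\#\mathcal G_s$ to each $F\in\mathcal G_s$, and weight $\omega(F)=1/(\varrho\,\#\mathcal G_s)$ to each $F\in\mathcal G_{s-1}$. By (8), the total weight is at most 11. By construction,

$$\sum_{F\in\{H,H^+\}}\omega(F)\,\bar f_F\,W_\kappa=\chi(Z_{-i})\,\bar f_u/\#\mathcal G_s.\tag{13}$$

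Write $\kappa\sim F$ if $F\in\{H,H^+\}$, and let $\xi_{F,\kappa}=(\partial_uf_u)/f_F$, which has mean zero under $f_F$. By (13), the $i$-th truncated term of the integrand in (12) equals

$$I_i=\sum_F\omega(F)\,\mathbb E_F\,\Xi_F(Y,X_i),\qquad\Xi_F(y,x)=\sum_{\kappa\sim F}\psi_{F,\kappa}(y)\,W_\kappa\,\xi_{F,\kappa}(x).$$

*Step 5: privacy.* Fix $F$ and $X_{-i}$, and let $X'$ be an independent copy of $X_i$. By averaging (2), the law of $Y$ given $X_i=x$ and its law with $X_i$ integrated out satisfy the $(\epsilon,\delta)$ inequality in both directions.

Apply this to the positive and negative parts of $\Xi_F(\cdot,x)$, which are bounded by $\sum_{\kappa\sim F}W_\kappa|\xi_{F,\kappa}(x)|$, and integrate over $x$. Since $\Xi_F(Y,X')$ has mean zero and $\mathbb E_F|\xi_{F,\kappa}|\le C\theta$,

$$\mathbb E_F\,\Xi_F(Y,X_i)\le2\epsilon\,\mathbb E_F|\Xi_F(Y,X')|+C\delta\theta\sum_{\kappa\sim F}\mathbb E_FW_\kappa.$$

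Cauchy–Schwarz and (13) yield

$$I_i\le C\epsilon\Big\{\sum_F\omega(F)\,\mathbb E_F\,\Xi_F(Y,X')^2\Big\}^{1/2}+C\delta\theta s.\tag{14}$$

*Step 6: the second moment.* The flags $\kappa\sim F$ correspond to distinct pairs $(a,b)$. As a function of $y=x_ax_b$, $\xi_{F,\kappa}$ has the form

$$-\theta(y-c_1)\exp(-u'\theta y-c_2),\qquad |u'|\le1,\quad c_1,c_2=O(\theta).$$

Its derivative differs from $-\theta$ by at most $C\theta^2(1+|y|)\exp(\theta|y|)$.

Take real coefficients $\beta_\kappa$ and arrange them in a symmetric matrix $(\beta_{ab})$. The $a$-th partial derivative of $\sum_\kappa\beta_\kappa\xi_{F,\kappa}$ is $-\theta\sum_b\beta_{ab}x_b$ plus a remainder of $L^2$ norm at most $C\theta^2\sum_b|\beta_{ab}|$. The Gaussian Poincaré inequality gives

$$\mathbb E_F\Big(\sum_\kappa\beta_\kappa\xi_{F,\kappa}(X')\Big)^2\le C\theta^2\sum_\kappa\beta_\kappa^2+C\theta^4\sum_a\Big(\sum_b|\beta_{ab}|\Big)^2.$$

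Take $\beta_\kappa=\psi_{F,\kappa}W_\kappa$, and let $R_a$ be the sum of $W_\kappa$ over the flags $\kappa\sim F$ whose pair contains $a$. By Cauchy–Schwarz, the right side is at most

$$C\theta^2\big(\bar W+\theta^2\max_aR_a\big)\sum_{\kappa\sim F}\psi_{F,\kappa}^2W_\kappa.\tag{15}$$

If $F\in\mathcal G_s$, then $R_a\le d\bar W$. If $F\in\mathcal G_{s-1}$, expand $R_a^j$ for a fixed $j$. Bound the first occurrence of each factor by $\varrho\bar f_u/\bar f_0$ and every repeated occurrence by $\bar W$. Then (10) gives $\mathbb E_FR_a^j\le C_j(\bar W+p\varrho)^j$.

As $j$ is arbitrary, in the latter case $\max_aR_a\le p^{1/(2r)}(\bar W+p\varrho)$ except with negligible probability. By (7), the factor in parentheses in (15) is then, in both cases, at most $CW^*$, where

$$W^*=\bar W+p^{1+1/(2r)}\varrho\,\theta^2.$$

On the exceptional event, (15) is bounded by a fixed power of $p$.

Finally, (2) gives $\Pi'_\kappa(x)\le3\Pi'_\kappa(x')+\delta$ for neighboring datasets. This allows us to replace $X_i$ by a record drawn from $f_u$. By (13) and (11),

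$$\sum_F\omega(F)\,\mathbb E_F\sum_{\kappa\sim F}\psi_{F,\kappa}^2W_\kappa\le12g^*+\delta s.$$

*Step 7: conclusion.* Insert these bounds in (14), sum over $i$, integrate in (12), and take the supremum over $v$. This gives

$$g^*\le Cm\epsilon\theta\sqrt{W^*(g^*+\delta s)}+Cm\delta\theta s+p^{o(1)}\mathcal C_k+\mathrm{neg}.$$

Since $(m\epsilon\theta)^2=B_k\mu^2$, it follows that

$$g^*\le CB_k\mu^2W^*+C\delta s(1+m\theta)+p^{o(1)}\mathcal C_k+\mathrm{neg}.$$

The claim now follows from $B_k\bar W\le p^{o(1)}\mathcal C_k$, $\varrho=s/p^2$ and $B_k\theta^2\le\mu^2\le36\log p$. ∎
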